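# EQUILIBRIUM IS NEITHER UNIQUE NOR GUARANTEED IN LARGE POPULATIONS: COUNTING THE OUTCOMES OF CO-ADAPTING USER–CREATOR RECOMMENDER SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When users and creators adapt to recommendations, a policy is judged by the equilibrium it produces. We count the equilibria of the anchored ε-greedy model with $M$ random users and a fixed number of random creators. When user response is at most of order $1/M$, the expected count converges to an explicit integral, in which each regular equilibrium of the continuum model is weighted by an inverse determinant. The count near such an equilibrium has a limit law, determined by a Poisson process of nearly indifferent users. For any positive user density and every fixed exploration rate in $(0,1)$, the probability of a unique equilibrium stays bounded away from one. Near uniform recommendation, the continuum model has exactly one equilibrium, yet the finite system can have none or two, and we compute both probabilities to first order. For separated creators, $1/M$ is the exact order of user response needed to guarantee existence.

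## 1 INTRODUCTION

Recommendations move users toward the content they are shown and creators toward the audiences they reach (Lin et al., 2024; Schüepp et al., 2026). Comparing policies by the state in which this process settles presupposes that such a state exists, and is simplest when there is only one.

Anonymous (2026) introduces a model in which both sides are tied to fixed anchors and the platform follows an ε-greedy policy, and shows that intermediate exploration can raise long-run recommendation diversity. The analysis relies on a unique equilibrium, which is guaranteed when $1-\varepsilon$ is small relative to the smallest score gap of any user. This interval shrinks as users are added, and its width is at most $7.2\times10^{-7}$ in the reported configurations. Outside it, that paper notes that several equilibria may coexist and observes seven periodic trajectories among 5,200.

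One might regard these as effects of a small population. Each of $M$ users moves a creator by only order $1/M$, and a continuum of users has a single equilibrium over a whole interval of exploration rates. We therefore ask: how many equilibria does a large random population have at a fixed exploration rate?

The count remains random in the limit, because the smallest score gaps are also of order $1/M$. A few users are always close enough to indifference for their own influence to decide their recommendation. Some make whichever creator they join more attractive to themselves, and so support two equilibria. Others make that creator less attractive, and can leave the system with none.

We determine the limiting mean and the local limit law of the count, for any number of creators and any dimension $d\ge2$. These results rule out asymptotic uniqueness at every nonuniform exploration rate and identify the users responsible for non-existence. We then show how much user adaptation restores existence and work out two examples in closed form.

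## 2 RELATED WORK

The model combines mutual user–creator influence (Lin et al., 2024) with anchored opinion dynamics (Friedkin & Johnsen, 1990). Schüepp et al. (2026) prove convergence in a related model with the user partition held fixed. Anonymous (2026) shows that every assignment of users to creators has one candidate equilibrium. We count the candidates that reproduce their own assignment.

The closest counting result comes from statistical physics. Rosinberg et al. (2008) study the mean-field random-field Ising model at zero temperature. By saddle-point and moment calculations, they find that the number of metastable states near a mean-field solution has mean $e^{-\theta}/|1-\theta|$, where $\theta$ is the slope of the mean-field map, and is geometric when nonzero. The observation that a finite random count survives the limit is theirs. Rosinberg & Munakata (2009) find exponentially many states when individual spins are bistable. The Ising calculation uses binary choices, a scalar aggregate, and equal positive interactions, which order the states. Here there are $N$ choices, the aggregate has $Nd$ coordinates, and interactions have either sign. There is also no energy whose minimizer supplies an equilibrium.

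Pure equilibria have been counted in games with random payoff tables (Rinott & Scarsini, 2000), and Menzel (2016) proves limit theorems for aggregates in large discrete games. Self-influence also creates fixed points of Lloyd's algorithm in high dimension (Lederman et al., 2026).

Our proofs adapt four known devices: a change of variables of Kac–Rice type (Azaïs & Wschebor, 2009), division by cluster size to turn expectations into probabilities (Aldous, 1989), differentiation of integrals over moving cells (Pollard, 1982), and Shapley–Folkman rounding (Starr, 1969).

## 3 A RANDOM-POPULATION FRAMEWORK

We use the model of Anonymous (2026) with $M$ users, $N\ge2$ creators, and dimension $d\ge2$. States $u_j,c_i$ and anchors $a_j,b_i$ lie in the closed unit ball $\mathbb B\subset\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm. A *profile* $c=(c_1,\dots,c_N)$ has mean $\bar c$ and norm $\|c\|=\max_i|c_i|$.

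Fix $\varepsilon\in(0,1)$ and put $\sigma=1-\varepsilon$. At each round, $g_j$ is the creator maximizing $u_j^\top c_i$, with ties broken by index. Creator $i$ receives the share $p_i(g_j)=\sigma\mathbf 1\{i=g_j\}+\varepsilon/N$ of user $j$'s recommendations. The simultaneous updates are

$$
\begin{aligned}
u_j&\leftarrow(1-\kappa_j-\eta_j)u_j+\kappa_ja_j+\eta_j\textstyle\sum_ip_i(g_j)c_i,\\
c_i&\leftarrow(1-\lambda_i-\xi_i)c_i+\lambda_ib_i+\xi_i\frac{\sum_jp_i(g_j)u_j}{\sum_jp_i(g_j)}.
\end{aligned}
$$

All weights are nonnegative, and $\kappa_j,\lambda_i>0$. We assume common response fractions $r=\eta_j/(\kappa_j+\eta_j)\in[0,1)$ and $s=\xi_i/(\lambda_i+\xi_i)\in(0,1)$. An equilibrium with assignment $G=(g_1,\dots,g_M)$ then satisfies

$$
\begin{aligned}
u_j&=u(a_j,g_j,c):=(1-r)a_j+r(\sigma c_{g_j}+\varepsilon\bar c),\\
c_i&=(1-s)b_i+s\,m_i^G(c),\qquad m_i^G(c):=\frac{\sum_jp_i(g_j)u(a_j,g_j,c)}{\sum_jp_i(g_j)}.
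\end{aligned}\tag{1}
$$

Let $Z_M$ be the number of equilibria, and $Z_M(U)$ the number whose profile lies in $U$. The following assumption applies except in Section 4.4.

**Assumption 3.1.** The user anchors are independent with law $\mu$, whose density $f$ is continuous on $\mathbb B$. The creator anchors $b=(b_1,\dots,b_N)$ are independent of them, with a continuous density $w$ on $(\mathbb R^d)^N$ that vanishes outside $\mathbb B^N$. As $M\to\infty$, the quantities $N,d,s,\varepsilon,f,w$ stay fixed and $Mr\to\rho\in[0,\infty)$.

This includes users who do not adapt, $r=0$. Almost surely, every equilibrium is locally stable, and $Z_M=0$ implies that no trajectory converges (Appendix A.1).

We next define the continuum model. A profile is *generic* if its creators are distinct and no three are collinear. Generic profiles form an open set $\mathcal G$ of full measure. For $c\in\mathcal G$, let $K_i$ be the set of $a\in\mathbb B$ for which $i$ uniquely maximizes $a^\top c_i$. With $\bar a=\int a\,d\mu$, define

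$$
e_i=\sigma\mu(K_i)+\frac\varepsilon N,\qquad
m_i(c)=\frac1{e_i}\Big(\sigma\int_{K_i}a\,d\mu+\frac\varepsilon N\bar a\Big),\qquad
\beta(c)=\frac{c-s\,m(c)}{1-s}.
$$

A *continuum equilibrium* is a profile $c\in\mathcal G$ with $\beta(c)=b$.

Let $F_{ik}$ be the set of $a\in\mathbb B$ whose maximizers are exactly $i$ and $k$. Let $\nu_{ik}$ be $(d-1)$-dimensional surface measure on $F_{ik}$, weighted by $f(a)/|c_i-c_k|$. By Lemma A.1, $m$ is continuously differentiable on $\mathcal G$, and the *reassignment matrix* $A(c)=s\,Dm(c)$ is given by

$$
(A(c)x)_i=\frac{s\sigma}{e_i}\sum_{k\ne i}\int(a-m_i)\,a^\top(x_i-x_k)\,\nu_{ik}(da).\tag{2}
$$

We call $c$ *regular* if $\det(I-A(c))\neq0$. Finally, set $L(c)=\sum_{i<k}|c_i-c_k|^2\nu_{ik}(F_{ik})$.

## 4 THE NUMBER OF EQUILIBRIA

We first compute the expected number of equilibria and then its distribution. We use these results to examine uniqueness and existence. All proofs are in Appendix A.

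### 4.1 The expected count

Define a finite measure on $\mathcal G$, supported in $\mathbb B^N$, by

$$
\Gamma(dc)=(1-s)^{-Nd}\,w(\beta(c))\,e^{\rho\sigma L(c)}\,dc .
$$

**Theorem 4.1 (Determinant formula).** *For every Borel set $U$ of profiles, $\mathbb E Z_M(U)\to\Gamma(U)$. If $\Gamma$-almost every profile in $U$ is regular, then*

$$
\lim_{M\to\infty}\mathbb EZ_M(U)=\mathbb E_b\sum_{c\in U:\ \beta(c)=b}\Theta(c),
\qquad
\Theta(c):=\frac{e^{\rho\sigma L(c)}}{|\det(I-A(c))|}.\tag{3}
$$

A continuum equilibrium thus accounts for $\Theta(c)$ equilibria of the finite system on average. The determinant measures how reassignment amplifies a displacement of the creators. The exponential accounts for users who could remain with either of two creators, because they adapt to the one they are shown. The formula requires no stability condition on $A(c)$.

### 4.2 The limit law and the failure of uniqueness

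To describe the distribution, we stand at one equilibrium and ask which groups of users could switch together. Fix a regular $c$. For each ordered pair $i\neq k$, take an independent Poisson process of points $(i,k,a,y)$ with intensity $\nu_{ik}(da)\,dy$ on $F_{ik}\times(0,\infty)$. A point represents a user with anchor $a$ who scores $i$ above $k$ by $y/M$. Moving this user to $k$ displaces the profile by $v/M$, where

$$
v_i=-\frac{s\sigma}{e_i}(a-m_i),\qquad v_k=\frac{s\sigma}{e_k}(a-m_k),
$$

and the other components vanish. For a finite set $S$ of points, let $x=x(S)$ be the sum of their vectors $v$. Call $S$ a *solution* if

$$
\begin{aligned}
y+a^\top(x_i-x_k)&<\rho\sigma|c_i-c_k|^2&&\text{for every }(i,k,a,y)\in S,\\
y+a^\top(x_i-x_k)&>0&&\text{for every }(i,k,a,y)\notin S.
\end{aligned}\tag{4}
$$

Let $Z^\circ(c)\ge1$ be the number of solutions, including the empty set.

**Theorem 4.2 (Limit law).** *Let $U$ be an open set of regular profiles on which $\beta$ is injective. Then $Z^\circ(c)$ is almost surely finite for each $c\in U\cap\mathbb B^N$, and $Z_M(U)$ converges in distribution, with*

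$$
\lim_{M\to\infty}\mathbb P(Z_M(U)=n)=\frac1n\int_U\mathbb P(Z^\circ(c)=n)\,\Gamma(dc)\qquad(n\ge1).\tag{5}
$$

*The remaining probability is at zero. If $\Gamma(U^c)=0$, then $Z_M$ has the same limit law.*

Every regular profile has such a neighborhood $U$. Treating the remaining profiles separately gives a conclusion with no regularity assumption.

**Theorem 4.3 (Uniqueness fails at every nonuniform rate).** *Suppose $f>0$ on $\mathbb B$. For every $\varepsilon\in(0,1)$, either $\liminf_M\mathbb P(Z_M\ge2)>0$ or $\mathbb P(Z_M=0)\to1$. In particular,*

$$
\limsup_{M\to\infty}\mathbb P(Z_M=1)<1 .
$$

Section 5 shows that both alternatives occur. For these populations, the uniqueness theorem of Anonymous (2026) cannot be extended to any fixed $\varepsilon<1$, even as a statement holding with probability tending to one.

### 4.3 Which users create or destroy equilibria

For a single point, the first inequality in (4) reads $y<H_{ik}(a)$, where

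$$
H_{ik}(a)=\sigma\left[\rho|c_i-c_k|^2+s\,\frac{a^\top(a-m_i)}{e_i}+s\,\frac{a^\top(a-m_k)}{e_k}\right].\tag{6}
$$

Thus $H_{ik}/M$ is the amount by which a switch reinforces itself. Let $\Lambda_\pm(c)=\sum_{i<k}\int H_{ik}^\pm\,d\nu_{ik}$ be the total positive and negative parts.

**Theorem 4.4 (Probabilities near uniform recommendation).** *Suppose the support of $w$ is contained in $\mathcal G$. There is $\sigma_0>0$ such that, for $0<\sigma<\sigma_0$, every $b$ in this support has exactly one continuum equilibrium $c(b)$. The limits $\pi_n=\lim_M\mathbb P(Z_M=n)$ exist and satisfy*

$$
\pi_0=\mathbb E\Lambda_-(c(b))+O(\sigma^2),\qquad
\pi_2=\mathbb E\Lambda_+(c(b))+O(\sigma^2),\qquad
\sum_{n\ge3}\pi_n=O(\sigma^2).
$$

*With $c_i^0=(1-s)b_i+s\bar a$ and $\nu_{ik}$ evaluated at $c^0$,*

$$
\lim_{\sigma\downarrow0}\frac{\pi_0}{\sigma}
=\mathbb E\sum_{i<k}\int\Big(\rho|c^0_i-c^0_k|^2+2sN\,a^\top(a-\bar a)\Big)^-\nu_{ik}(da),\tag{7}
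$$

*and the positive part gives the limit of $\pi_2/\sigma$. The limit (7) is strictly positive if $f(0)>0$, $\bar a\ne0$, and $\rho\ge0$ is sufficiently small.*

For $\rho=0$, the users who destroy equilibria at first order fill the ball whose diameter joins $0$ to $\bar a$. Their tastes point roughly in the mainstream direction but are weak. Such a user dilutes a creator's audience along the user's own direction. That creator's score falls, the rival's rises, and neither recommendation persists.

All seven cycles reported by Anonymous (2026) arise with the weakest user response, the strongest creator response, and user norms extending down to zero. These are the conditions that favor a negative value in (6). With 256 users and 80 creators, those experiments are far from our limit, so the agreement is qualitative.

### 4.4 When user adaptation restores existence

The first term in (6) suggests that responsive users stay with their creators. The next theorem makes this precise for arbitrary user anchors and finite $M$. Its hypothesis on $D$ holds whenever the creator anchors are distinct and $\sigma$ or $s$ is small enough, independently of $M$.

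**Theorem 4.5 (Existence under user adaptation).** *Fix creator anchors with*

$$
D:=(1-s)\min_{i\ne k}|b_i-b_k|-\frac{4s\sigma N}{\sigma N+\varepsilon}>0 .
$$

*For all user anchors, a locally stable equilibrium exists whenever*

$$
rM>\frac{32\,sN^2(d+1)}{\varepsilon(1-rs)D^2}.\tag{8}
$$

*If $r\in(0,1/2)$ is fixed and the user anchors are independent with a positive continuous density on $\mathbb B$, then there is $\theta>0$ such that $\mathbb P(Z_M\ge2^{\theta M})\to1$.*

By Theorem 4.4, existence can fail with nonvanishing probability when $rM$ is a small positive constant. Hence $1/M$ is the correct order in (8).

## 5 TWO EXACTLY SOLVABLE POPULATIONS

Both examples have two creators. Write $\omega=(c_1-c_2)/|c_1-c_2|$, so that $K_1=\{a:a^\top\omega>0\}$.

**Isotropic users.** Let $r=0$, let $\mu$ be rotation invariant, and put $\alpha=\int|a^\top\omega|\,d\mu$. Then $e_1=e_2=1/2$ and $m_1=-m_2=\sigma\alpha\omega$. The continuum equations become

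$$
c_1+c_2=(1-s)(b_1+b_2),\qquad(|c_1-c_2|-2s\sigma\alpha)\,\omega=(1-s)(b_1-b_2).
$$

Set $q=2s\sigma\alpha/[(1-s)|b_1-b_2|]$. One solution has $|c_1-c_2|=(q+1)(1-s)|b_1-b_2|$. When $q>1$ there is a second, with $\omega$ reversed and $q-1$ in place of $q+1$. At these solutions, $A$ has eigenvalue $q/(q\pm1)$ with multiplicity $d-1$, and its other eigenvalues vanish. Nonregular profiles form a null set, so (3) gives

$$
\lim_{M\to\infty}\mathbb EZ_M=\mathbb E_b\Big[(q+1)^{d-1}+\big((q-1)^+\big)^{d-1}\Big].\tag{9}
$$

For $r=0$, the proof that $\mathbb EZ_M(U)\to\Gamma(U)$ uses only that $\mu$ gives zero mass to hyperplanes. Formula (9) therefore also covers the synthetic user distribution of Anonymous (2026), which has $d=16$, a uniform radius, and $\alpha\approx0.1013$. Table 1 shows that two creators can have many stable outcomes even when no user adapts.

Table 1: The bracket in (9) for that user distribution, with $s=0.9$ and $|b_1-b_2|=1$.

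| $\varepsilon$ | 0.98 | 0.90 | 0.65 | 0.35 |
|---|---|---|---|---|
| Limiting mean count | 1.7 | 12 | $1.6\times10^3$ | $1.2\times10^5$ |

**Users with no equilibrium.** Let $d=2$, write $a=R(\cos\phi,\sin\phi)$, and take the positive density

$$
f(a)=\frac1\pi\Big[1+\frac{R(4R-3)}2\cos\phi+\frac{R(4-5R)}2\sin\phi+\frac{R^2}{256}\sin2\phi\Big].
$$

For $\omega=(\cos\psi,\sin\psi)$ and $\omega^\perp=(-\sin\psi,\cos\psi)$, integration in polar coordinates gives

$$
\bar a=\Big(\frac1{40},0\Big),\qquad
\mu(K_1)=\frac12+\frac{\sin\psi}{12\pi},\qquad
\int_{K_1}a^\top\omega^\perp d\mu=-\frac{\sin\psi}{80}+\frac{\cos2\psi}{960\pi}.
$$

Hence $\int_{K_1}(a-\bar a)^\top\omega^\perp d\mu=1/(960\pi)$ for every $\psi$. Since $m_1-m_2=\frac{\sigma}{e_1e_2}\int_{K_1}(a-\bar a)\,d\mu$ and $e_1e_2\le1/4$, we obtain $(m_1-m_2)^\top\omega^\perp\ge\sigma/(240\pi)$. The audiences always turn the pair of creators in the same direction.

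A continuum equilibrium must balance this turn against the anchors, which requires $(1-s)|b_1-b_2|\ge s\sigma/(240\pi)$. For any fixed $\varepsilon\in(0,1)$ and $s$ close enough to one, this fails for all $b\in\mathbb B^2$. Then $\Gamma=0$, and Theorem 4.1 gives $\mathbb P(Z_M=0)\to1$ for every finite $\rho$.

## 6 CONCLUSION

A large population does not inherit existence or uniqueness from its continuum limit. Its equilibria are decided by a bounded number of nearly indifferent users, whose effect is summarized by a determinant and a Poisson process. The equilibria counted in Theorem 4.2 approach the same creator profile, so their multiplicity is compatible with aggregate predictions about diversity.

Our limit theorems average over creator anchors, although their density may be arbitrarily concentrated. They also keep $N$ and $d$ fixed and use common response fractions. We have not determined the best constant in (8), or whether the trajectories that fail to converge are eventually periodic.

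## REPRODUCIBILITY STATEMENT

No simulations or datasets are used. Table 1 evaluates (9), and Appendix A proves all theorems.

## A PROOFS

Constants $C$ may change between lines. They may depend on the fixed parameters and on a fixed generic profile, but never on $M$.

### A.1 Score gaps and cell boundaries

Define the gap $Y_{ik}(a,c)=u(a,i,c)^\top(c_i-c_k)$. Label $i$ is *admissible* for $a$ at $c$ if $Y_{ik}>0$ for all $k\neq i$. With

$$
V_i(a,c)=\big((1-r)a+r\varepsilon\bar c\big)^\top c_i+\tfrac12r\sigma|c_i|^2,
$$

direct expansion gives

$$
Y_{ik}=V_i-V_k+\tfrac12r\sigma|c_i-c_k|^2,\qquad Y_{ik}+Y_{ki}=r\sigma|c_i-c_k|^2.\tag{10}
$$

For bounded $c$ we have $Y_{ik}=a^\top(c_i-c_k)+O(r)$. On $\mathbb B^N$, $Y_{ik}$ is 4-Lipschitz in $c$.

For a fixed assignment $G$, the map $m^G$ is affine and $r$-Lipschitz. Hence $\beta_G(c)=(c-s\,m^G(c))/(1-s)$ is an affine bijection. Its Jacobian is $J_G=(1-s)^{-Nd}(1+O(r))$, uniformly in $G$ and the anchors. The solution of (1) is $c_G=\beta_G^{-1}(b)$. It lies in $\mathbb B^N$ when $b$ does, because the contraction $c\mapsto(1-s)b+s\,m^G(c)$ preserves $\mathbb B^N$. For any $b$, call $G$ *consistent* if each $g_j$ is admissible for $a_j$ at $c_G$.

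For $a\ne0$, each $Y_{ik}(a,\cdot)$ is a nonzero polynomial. Given the users, each $c_G$ has a density. Thus, almost surely, no candidate has a zero gap, and equilibria correspond bijectively to consistent assignments.

An equilibrium with strictly positive gaps is locally stable (Anonymous, 2026, Proposition B.2), since the update is a contraction near it. If a trajectory converges, some assignment $G$ is used infinitely often. The limit then solves (1) with nonnegative gaps, so it is almost surely an equilibrium. This proves the two claims following Assumption 3.1.

**Lemma A.1 (Boundary integrals).** *Let $c\in\mathcal G$, and let $i,k,l$ denote distinct creators.*

*(a) The anchors with $|a^\top(c_i-c_k)|\le t$ have $\mu$-mass at most $Ct$. Those that also have $|a^\top(c_i-c_l)|\le t$ have mass at most $Ct^2$. The constants are locally uniform in $c$.*

*(b) Put $y=MY_{ik}(a,c)$. For every bounded interval $I$ and bounded continuous $\varphi$,*

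$$
M\int\varphi(a,y)\,\mathbf 1\{y\in I,\ Y_{il}>0\ \forall l\ne i,k\}\,\mu(da)\longrightarrow\int\!\!\int_I\varphi(a,y)\,dy\,\nu_{ik}(da).
$$

*(c) The measures $\nu_{ik}$ depend weakly continuously on $c$. The map $\tau(c)=\big(\int_{K_i}(1,a)\,d\mu\big)_{i\le N}$ is $C^1$ on $\mathcal G$, with*

$$
(D\tau(c)x)_i=\sum_{k\ne i}\int(1,a)\,a^\top(x_i-x_k)\,\nu_{ik}(da).
$$

*Proof.* Part (a) holds because $f$ is bounded and $c_i-c_k$, $c_i-c_l$ are linearly independent.

For (b), write $a=a'+t\omega$, with $\omega=(c_i-c_k)/|c_i-c_k|$ and $a'\perp\omega$. Then $M\,da=da'\,dy/[(1-r)|c_i-c_k|]$, and $t=O(1/M)$ for $y\in I$. Almost every $a'$ has $|a'|\ne1$ and $a'^\top(c_i-c_l)\neq0$ for all $l\ne i,k$. At such $a'$, the product of $f(a)$ and the indicator of the other constraints tends to $f(a')\mathbf 1\{a'\in F_{ik}\}$. Dominated convergence proves (b).

For (c), replace $c$ by $c+hx$. In the same coordinates, the constraint $t>0$ becomes $t>-h\,a'^\top(x_i-x_k)/|c_i-c_k|+O(h^2)$. By (a), anchors affected by two constraints have mass $O(h^2)$. Dominated convergence gives the stated directional derivative. Rotating the hyperplane continuously with $c$ and applying dominated convergence again gives weak continuity of $\nu_{ik}$. The derivative is therefore linear in $x$ and continuous in $c$, so $\tau$ is $C^1$. □

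Let $T(G)=\big(\sum_{j:g_j=i}(1,a_j)\big)_{i\le N}$. For $z=(n_i,t_i)_{i\le N}$ with $n_i\ge0$, define the smooth map

$$
\Psi_i(z)=\frac{\sigma t_i+(\varepsilon/N)\sum_kt_k}{\sigma n_i+\varepsilon/N}.
$$

For bounded profiles,

$$
m(c)=\Psi(\tau(c)),\qquad m^G(c)=\Psi(T(G)/M)+O(r).\tag{11}
$$

The chain rule gives $A=s\,D\Psi\,D\tau$, which is (2).

### A.2 The counting identity

For $c\in\mathcal G\cap\mathbb B^N$, let $Q_M(c)=\sum_i\mu\{a:i\text{ is admissible for }a\text{ at }c\}$. Under $\mathbb P_c$, let the pairs $(a_j,g_j)$ be independent with law

$$
Q_M(c)^{-1}\,\mathbf 1\{g\text{ is admissible for }a\text{ at }c\}\,\mu(da),
$$

and set $b=\beta_G(c)$. By construction, $G$ is consistent and $c_G=c$.

**Lemma A.2 (Counting from one equilibrium).** *Let $\Phi_M\in[0,1]$ be a measurable function of the user anchors, an assignment $G$, and a profile $c$. If $\mathbb E_c\Phi_M\to\varphi(c)$ for almost every $c\in\mathbb B^N$, then*

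$$
\mathbb E\sum_{G\ \mathrm{consistent}}\Phi_M(a,G,c_G)\longrightarrow\int\varphi\,d\Gamma .
$$

*Proof.* For fixed users and each $G$, substitute $b=\beta_G(c)$ in the integral over $b$. Consistency becomes a product of conditions on individual users. Tonelli's theorem gives the exact identity

$$
\mathbb E\sum_{G\ \mathrm{consistent}}\Phi_M=\int_{\mathbb B^N}Q_M(c)^M\,\mathbb E_c\big[w(\beta_G(c))\,J_G\,\Phi_M\big]\,dc.\tag{12}
$$

By (10), a maximizer of $V_i$ is admissible for almost every $a$. If both $i$ and $k$ are admissible, then $0<Y_{ik}<r\sigma|c_i-c_k|^2$, which confines $a$ to a slab of width at most $2r/(1-r)$. Hence $1\le Q_M(c)\le1+C/M$ for large $M$, with $C$ independent of $c$.

Now fix a generic $c$. By Lemma A.1(a), anchors within $O(1/M)$ of a triple tie have mass $O(M^{-2})$. By (10) and Lemma A.1(b), $M$ times the mass on which both $i$ and $k$ are admissible tends to $\rho\sigma|c_i-c_k|^2\nu_{ik}(F_{ik})$. Therefore $Q_M(c)^M\to e^{\rho\sigma L(c)}$.

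By Lemma A.1(a), the law of $(a_j,g_j)$ is within $O(1/M)$ in total variation of $\mathbf 1\{a\in K_g\}\mu(da)$. Chebyshev's inequality and (11) give

$$
T(G)/M\to\tau(c),\qquad\beta_G(c)\to\beta(c)\qquad\text{in }\mathbb P_c\text{-probability}.\tag{13}
$$

Since $w$ is bounded and continuous, dominated convergence in (12) proves the lemma. □

*Proof of Theorem 4.1.* Take $\Phi_M=\mathbf 1\{c\in U\}$. On the regular set, $\beta$ is a local diffeomorphism with $|\det D\beta|=(1-s)^{-Nd}|\det(I-A)|$. Changing variables to $b=\beta(c)$ and summing over preimages gives (3). □

### A.3 The limit law

*Proof of Theorem 4.2.* We reduce to a local count, show that it involves only displacements of order $1/M$, and pass to the Poisson limit.

**Step 1: Reduction to a local count.** Let $c(\cdot)$ be the continuous inverse of $\beta$ on the open set $\beta(U)$. Call an equilibrium in $U$ *$\delta$-stray* if $b\notin\beta(U)$ or $\|c_G-c(b)\|>\delta/2$. By (13) and Lemma A.2, the expected number of these tends to zero for each fixed $\delta$. Choose $\delta_M\to0$ so slowly that $M\delta_M\to\infty$ and

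$$
\delta_M^{-Nd}\,\mathbb P(\text{a }\delta_M\text{-stray equilibrium exists})\to0 .
$$

For an equilibrium in $U$, let $Z^{\rm loc}$ count the equilibria in $U$ whose profiles are within $\delta_M$ of its profile, itself included. If there are no strays, then $Z^{\rm loc}=Z_M(U)$.

Cover $\mathbb B^N$ by $C\delta_M^{-Nd}$ sets of diameter at most $\delta_M$. Each contains at most $n$ equilibria in $U$ with $Z^{\rm loc}=n$. The event that strays exist therefore contributes $o(1)$, and

$$
n\,\mathbb P(Z_M(U)=n)=\mathbb E\sum_{G\ \mathrm{consistent}}\mathbf 1\{c_G\in U,\ Z^{\rm loc}=n\}+o(1).
$$

By Lemma A.2, (5) follows if $Z^{\rm loc}$ converges in law to $Z^\circ(c)$ under $\mathbb P_c$ for each $c\in U\cap\mathbb B^N$. Fix such a $c$. Its $\delta_M$-neighborhood lies in $U$ for large $M$.

**Step 2: Displacements are of order $1/M$.** We claim that, for all large $R$,

$$
\limsup_M\mathbb P_c\big(\text{some consistent }G'\text{ has }R\le M\|c_{G'}-c\|\le M\delta_M\big)\le C'/R.\tag{14}
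$$

Fix $\zeta\in(0,1)$. The constants $C$ in this step do not depend on $\zeta$ or $R$. For each $t=2^\ell R\le M\delta_M$, with $\ell=0,1,\dots$, choose a $\zeta t$-net of the shell $t\le\|x\|\le2t$ with at most $C\zeta^{-Nd}$ points. For a net point $\hat x$, put $\hat c=c+\hat x/M$ and define

$$
\hat T=\Big(\sum_{j:\,a_j\in K_i(\hat c)}(1,a_j)\Big)_{i\le N},\qquad
\hat B=\#\Big\{j:\min_{i\ne k}|a_j^\top(\hat c_i-\hat c_k)|\le\frac{2\zeta t+C}M\Big\}.
$$

Suppose all labels of $G'$ are admissible at $c+x/M$, where $\|x-\hat x\|\le\zeta t$. For a user not counted by $\hat B$, each gap $Y_{ik}$ at that profile has the sign of $a_j^\top(\hat c_i-\hat c_k)$. Hence $|T(G')-\hat T|\le C\hat B$.

By Lemma A.1(a), $\hat B$ is binomial with mean at most $C(\zeta t+1)$. The difference $\hat T-T(G)$ is a sum of $M$ independent bounded terms, each nonzero with probability at most $Ct/M$. Its mean is

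$$
M\big(\tau(\hat c)-\tau(c)\big)+O(1)=D\tau(c)\hat x+o(1)\,t+O(1),
$$

where $o(1)$ is uniform because $t/M\le\delta_M$. Both variables have variance at most $Ct$. Each is therefore within $\zeta t$ of its mean, except with probability $C/(\zeta^2t)$.

Summing over net points and shells bounds the total failure probability by $C\zeta^{-Nd-2}/R$. Outside this event, every $G'$ as in (14), with $x=M(c_{G'}-c)$, satisfies

$$
|T(G')-T(G)-D\tau(c)x|\le C\big(\zeta+R^{-1}+o(1)\big)\|x\|.\tag{15}
$$

On the other hand, $\beta_{G'}(c_{G'})=\beta_G(c)$ and (11) give

$$
x=sM\big[\Psi(T(G')/M)-\Psi(T(G)/M)\big]+O(1).
$$

By (13) and (15), both arguments of $\Psi$ tend to $\tau(c)$, uniformly in $G'$, outside a further event of vanishing probability. Linearizing $\Psi$ and using $A=s\,D\Psi\,D\tau$ yields

$$
\|(I-A(c))x\|\le C\big(\zeta+R^{-1}+o(1)\big)\|x\|.
$$

Since $I-A(c)$ is invertible, this is impossible for a small fixed $\zeta$ and all large $R$ and $M$. This proves (14).

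**Step 3: The Poisson limit.** Fix $R$. Uniformly for $\|x\|\le R$,

$$
MY_{ik}(a,c+x/M)=MY_{ik}(a,c)+a^\top(x_i-x_k)+o(1).\tag{16}
$$

Record $(i,k,a_j,y)$ whenever $g_j=i$ and $y=MY_{ik}(a_j,c)\le y_R:=2R+4\rho+1$. By (10) and (16), for large $M$ an unrecorded user has only the original label admissible at $c+x/M$. A recorded user can switch only to a recorded alternative.

By Lemma A.1(a), with probability tending to one, the other gaps of every recorded user exceed any prescribed multiple of $1/M$. Each such user then has one record, and third creators impose no constraint. By Lemma A.1(b) and the Poisson limit for independent rare events, the records converge in law to the process of Section 4.2 restricted to $y\le y_R$.

Let $G'$ switch a subset $S$ of the records. Writing $u_j,u_j'$ for the old and new user states at $c$, we have exactly

$$
m_i^{G'}(c)-m_i^G(c)=\frac{\sum_{j\in S}\big[p_i(g'_j)(u'_j-m_i^G(c))-p_i(g_j)(u_j-m_i^G(c))\big]}{\sum_jp_i(g'_j)}.\tag{17}
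$$

The map $m^{G'}$ is $r$-Lipschitz, so (1), (13), and (17) give $M(c_{G'}-c)=x(S)+o(1)$ in probability. By (10) and (16), when this displacement has norm at most $R$, consistency of $G'$ is condition (4) up to errors tending to zero.

In the limit process, equality in (4) has probability zero. Indeed, given the pairs and anchors, which determine every $x(S)$, the coordinates $y$ have densities. For all but countably many $R$, the event that some finite $S$ has $\|x(S)\|=R$ also has probability zero. Points with $y>y_R$ neither belong to nor obstruct a solution with $\|x(S)\|\le R$.

For these $R$, the number of consistent assignments within $R/M$ of $c$ thus converges in law to the finite number $Z_R^\circ$ of solutions with $\|x(S)\|\le R$. The convergence is joint for any two radii $R<R'$, so (14) gives $\mathbb P(Z^\circ_R\ne Z^\circ_{R'})\le C'/R$. Letting $R'$ and then $R$ tend to infinity shows that $Z^\circ(c)$ is almost surely finite and is the limit in law of $Z^{\rm loc}$.

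This proves (5). The means $\mathbb EZ_M(U)$ are bounded, so no probability escapes to infinity. If $\Gamma(U^c)=0$, then $\mathbb P(Z_M\ne Z_M(U))\le\mathbb EZ_M(U^c)\to0$. □

### A.4 Multiplicity and non-existence

*Proof of Theorem 4.3.* Suppose first that some regular profile has $w(\beta(c))>0$. It has a neighborhood $U\subset\mathbb B^N$ as in Theorem 4.2, with $\Gamma(U)>0$. Fix $c\in U$.

The convex hull of the creators has an edge $[c_i,c_k]$, which contains no third creator. The corresponding $F_{ik}$ is the intersection of $\mathbb B$ with a $(d-1)$-dimensional cone. Since $|m_i|,|m_k|<1$, formula (6) is positive when $|a|$ is close to one. These anchors have positive $\nu_{ik}$-measure because $f>0$.

Every vector $v$ has norm at most $2N/\varepsilon$. With positive probability, the Poisson process has exactly one point with $y\le4N/\varepsilon+4\rho$, and that point has $y<H_{ik}(a)$. It then forms a solution by itself, so $\mathbb P(Z^\circ(c)\ge2)>0$. Formula (5) gives $\liminf_M\mathbb P(Z_M\ge2)>0$.

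Otherwise, $\det D\beta=0$ throughout $\{c\in\mathcal G:w(\beta(c))>0\}$. Given $\theta>0$, choose a compact subset $E$ of this set with $\Gamma(E^c)\le\theta$. By Sard's theorem for $C^1$ maps between spaces of equal dimension, the compact set $\beta(E)$ has measure zero. By (13) and Lemma A.2, the expected number of equilibria in $E$ with $\operatorname{dist}(b,\beta(E))>\delta$ tends to zero. Hence

$$
\limsup_M\mathbb P(Z_M\ge1)\le\theta+\mathbb P\big(\operatorname{dist}(b,\beta(E))\le\delta\big).
$$

Let $\delta$ and then $\theta$ decrease to zero. □

*Proof of Theorem 4.4.* As $b$ ranges over the support of $w$, the profiles $c^0(b)$ form a compact subset of $\mathcal G$. Fix $\delta>0$ such that its closed $\delta$-neighborhood lies in $\mathcal G$. On this neighborhood the measures $\nu_{ik}$ have bounded mass, so $A$, $H_{ik}$, and $v$ are uniformly $O(\sigma)$.

Throughout $\mathcal G$ we have $|m_i-\bar a|\le2\sigma N/\varepsilon$. For small $\sigma$, the map $c\mapsto(1-s)b+s\,m(c)$ therefore sends $\mathcal G$ into the closed $\delta$-ball about $c^0(b)$ and is a contraction on that ball. Its unique fixed point $c(b)=c^0(b)+O(\sigma)$ is regular. Theorem 4.2 applies to $U=\{c\in\mathcal G:w(\beta(c))>0\}$ and gives

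$$
\pi_n=\frac1n\,\mathbb E_b\big[\Theta(c(b))\,\mathbb P(Z^\circ(c(b))=n)\big]\qquad(n\ge1).\tag{18}
$$

Comparing (2) with (6) shows that $\rho\sigma L+\operatorname{tr}A=\Lambda_+-\Lambda_-$. Hence $\Theta=1+\Lambda_+-\Lambda_-+O(\sigma^2)$.

By (4), every point in a solution of size $n$ has $y\le C\sigma n$. For small $\sigma$, the expected number of solutions with at least two points is therefore at most

$$
\sum_{n\ge2}\frac{(C\sigma n)^n}{n!}\le\sum_{n\ge2}(Ce\sigma)^n=O(\sigma^2).
$$

A single point can be a solution only if $y<H_{ik}(a)$. The number of such points is Poisson with mean $2\Lambda_+$, since the pairs $(i,k)$ are ordered. Such a point is a solution unless a second point has $y\le C\sigma$, and two points that low occur with probability $O(\sigma^2)$. Thus

$$
\mathbb P(Z^\circ=2)=2\Lambda_++O(\sigma^2),\qquad\mathbb P(Z^\circ\ge3)=O(\sigma^2).
$$

Substitution into (18) gives the estimates for $n\ge2$, together with $\pi_1=1-\mathbb E\Lambda_+-\mathbb E\Lambda_-+O(\sigma^2)$. Subtracting from one gives $\pi_0$.

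As $\sigma\downarrow0$, we have $e_i\to1/N$, $m_i\to\bar a$, and $c(b)\to c^0(b)$. Lemma A.1(c) and dominated convergence give (7) and its analogue for $\pi_2$.

It remains to prove positivity. Consider the open half-ball $\{|a|<1,\ a^\top\bar a>0\}$ at the profile $c^0(b)$. It stays connected after removing the triple ties, which have codimension two. If it met no $F_{ik}$, the remainder would lie in a single cell $K_i$. Every $b_i-b_k$ with $k\neq i$ would then be parallel to $\bar a$, an event of probability zero.

So, almost surely, some $F_{ik}$ contains a point with $a^\top\bar a>0$. Small positive multiples of this point have $a^\top(a-\bar a)<0$ and $f(a)>0$, and both conditions hold on a relatively open subset of $F_{ik}$. Thus (7) is positive at $\rho=0$. It is continuous in $\rho$, so it stays positive for small $\rho$. □

### A.5 Existence under user adaptation

*Proof of Theorem 4.5.* A *fractional assignment* is a row-stochastic $M\times N$ matrix $X$. Define

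$$
m_i^X(c)=\frac{\sum_{j,g}X_{jg}\,p_i(g)\,u(a_j,g,c)}{\sum_{j,g}X_{jg}\,p_i(g)}.
$$

Let $c_X\in\mathbb B^N$ be the fixed point of the $rs$-contraction $c\mapsto(1-s)b+s\,m^X(c)$. It is continuous in $X$ and depends on $X$ only through the $N(d+1)$ coordinates of the sums $\sum_jX_{jg}(1,a_j)$.

Each $m_i^X$ gives weight at least $\varepsilon/(\sigma N+\varepsilon)$ to the overall mean user state, so it lies within $2\sigma N/(\sigma N+\varepsilon)$ of that mean. The creators in $c_X$ are therefore at least $D$ apart.

Suppose $X'$ differs from $X$ in $n$ rows. Identity (17) extends to fractional assignments by averaging over labels. The vectors $p_i(g)(u(a_j,g,c)-m_i^X(c))$ for different $g$ are within $2\sigma+2r\sigma\le4\sigma$ of each other, and the denominator is at least $M\varepsilon/N$. Hence

$$
\|c_{X'}-c_X\|\le\frac{4s\sigma Nn}{\varepsilon(1-rs)M}.\tag{19}
$$

By Kakutani's theorem, there is an $X$ whose $j$th row is supported on the maximizers of $V_g(a_j,c_X)$ for every $j$. The fractional assignments with these support restrictions and the same $N(d+1)$ coordinates form a polytope. Replace $X$ by one of its vertices, which leaves $c_X$ unchanged. A vertex has at most $M+N(d+1)$ positive entries, so at most $N(d+1)$ rows are fractional.

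Round each fractional row to a label in its support, obtaining $G$. By (10), all assigned gaps at $c_X$ are at least $r\sigma D^2/2$. By (19) and the 4-Lipschitz bound, all assigned gaps at $c_G$ are at least

$$
\frac{r\sigma D^2}2-\frac{16s\sigma N^2(d+1)}{\varepsilon(1-rs)M}.
$$

This is positive under (8), so $G$ gives a locally stable equilibrium.

For the last assertion, fix $r\in(0,1/2)$ and work at $c=c_X$. We have $V_i-V_k=(c_i-c_k)^\top((1-r)a+rz_{ik})$, where $z_{ik}=\varepsilon\bar c+\sigma(c_i+c_k)/2\in\mathbb B$. If $i$ maximizes $V$ at $a=0$ and $k\ne i$, then $V_i\le V_k$ at the point of norm $r/(1-r)<1$ in direction $c_k-c_i$. The two largest values of $V$ therefore coincide somewhere on the segment between these points.

Their difference is 2-Lipschitz in $a$. It is thus at most $r\sigma D^2/4$ on a ball inside $\mathbb B$ whose radius depends only on $r,\sigma,D$. By a finite net and the law of large numbers, with probability tending to one every ball of that radius inside $\mathbb B$ contains a fixed positive fraction of the anchors.

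Choose $n=\lceil\theta M\rceil$ users in this ball. Give each of them either of their two best labels, and round the other rows as before. All assigned gaps at $c_X$ are at least $r\sigma D^2/4$, and at most $n+N(d+1)$ rows change. For small $\theta$ and large $M$, (19) keeps every gap positive. All $2^n$ assignments are then consistent. □
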